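# Sharp Triangle Inequalities for α-GAN with a Constrained Discriminator

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an unconstrained discriminator, the generator of $\alpha$-GAN minimizes the Arimoto divergence, whose power $\min\{\alpha,1/2\}$ is a metric by a theorem of Österreicher and Vajda (2003). We ask whether a triangle inequality survives when the discriminator is constrained. We show that it does for every symmetric class closed under monotone contractions, including Lipschitz and first-order Sobolev balls. If the constraint is placed on the logit, the exponent is still $\min\{\alpha,1/2\}$. If it is placed on the output probability, the exponent is $\min\{\alpha/(1+\alpha),1/2\}$, so the square root works exactly from vanilla GAN ($\alpha=1$) upward. Both exponents are optimal. We also prove two converses showing that the closure condition cannot be dropped.

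## I. Introduction

A *generative adversarial network* (GAN) [1] fits a generator by minimizing the best score that a discriminator can achieve in separating real from generated samples. Kurri, Sypherd, and Sankar [2] scored the discriminator by $\alpha$-loss and obtained $\alpha$-GAN. This family joins two kinds of objectives. When all discriminators are allowed, the objective is the *Arimoto divergence*. When $\alpha=\infty$ and the discriminator is constrained, it is an *integral probability metric* (IPM).

Both kinds come with a triangle inequality, for unrelated reasons. For an IPM, the reason is that the loss is linear. For a power of the Arimoto divergence [3], the proof compares densities point by point. Neither argument applies when $\alpha$ is finite and a constraint couples the discriminator's values at different points. We ask whether $\alpha$-GAN minimizes a power of a metric in this intermediate regime. Our results are the following.

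- We prove a triangle inequality for every $\alpha\in(0,\infty)$ and every symmetric class closed under monotone contractions (Theorem 1). The exponent is $\min\{\alpha,1/2\}$ for constrained logits and $\min\{\alpha/(1+\alpha),1/2\}$ for constrained outputs. In particular, vanilla GAN with Lipschitz discriminators minimizes a squared metric under either convention.
- We show that neither exponent can be increased, even for Lipschitz discriminators on the real line (Theorem 2). Thus, for $\alpha<1$, it matters whether the constraint comes before or after the sigmoid.
- We give converses on finite alphabets. A linear space of logits containing the constants yields a triangle inequality, with any exponent, only if it is closed under contractions (Theorem 3). For Hellinger GAN we determine all seminorm balls that yield a squared metric (Theorem 4).

Section II recalls $\alpha$-GAN and earlier work. Section III reduces the triangle inequality to splitting one discriminator into two. Section IV states the sharp exponents, and Section V the converses. The theorems are proved in the appendices.

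## II. α-GAN and Arimoto Divergence

For distributions $P,Q$ on $\mathcal X$ and a measurable discriminator $D:\mathcal X\to[0,1]$, the value function of $\alpha$-GAN [2] is
$$V_\alpha(D)=\frac{\alpha}{\alpha-1}\Big(\mathbb E_P\big[D^{\frac{\alpha-1}{\alpha}}\big]+\mathbb E_Q\big[(1-D)^{\frac{\alpha-1}{\alpha}}\big]-2\Big).$$
Throughout, $0<\alpha<\infty$, $a=1/\alpha$, and $\beta=1-a$. Logarithms are natural, and formulas at $\alpha=1$ are read as limits.

**Definition 1.** The *objective* of $\alpha$-GAN with discriminator class $\mathcal D$ is
$$d(P,Q)=\sup_{D\in\mathcal D}V_\alpha(D)-V_\alpha(1/2).$$

The subtracted constant does not depend on $P$ or $Q$. We work with the *centered outputs* $\mathcal S=\{2D-1:D\in\mathcal D\}$ and the increasing concave function
$$\phi(s)=\frac{(1+s)^\beta-1}{\beta}=\int_0^{\log(1+s)}e^{\beta t}\,dt .\tag{1}$$
It satisfies $\phi'(s)=(1+s)^{-a}$ and $\phi(s)\le s$. In this notation,
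$$\Delta(P,Q):=2^\beta d(P,Q)=\sup_{s\in\mathcal S}\big\{\mathbb E_P\phi(s)+\mathbb E_Q\phi(-s)\big\}.$$
The integrands are bounded above, so the expectations are defined in $[-\infty,\infty)$. If $D=\sigma(g)$ with $\sigma(t)=(1+e^{-t})^{-1}$, we call $g$ the *logit*. Then $s=\tanh(g/2)$.

Without constraints, $d$ is the Arimoto divergence $D_{f_\alpha}$ [2, Theorem 1]. In terms of densities, $2^\beta D_{f_\alpha}(P\|Q)=\int H(p,q)$, where
$$H(p,q)=\sup_{|s|\le1}\{p\phi(s)+q\phi(-s)\}=\frac{2^\beta(p^\alpha+q^\alpha)^{1/\alpha}-p-q}{\beta}.\tag{2}$$
For every class we have $d\le D_{f_\alpha}$.

### A. Background on Triangle Inequalities

Österreicher and Vajda [3] proved that $D_{f_\alpha}^{\min\{\alpha,1/2\}}$ is a metric on probability distributions. We use this theorem below. Endres and Schindelin [4] independently obtained the Jensen–Shannon case $\alpha=1$.

For constrained $\alpha$-GAN, Welfert *et al.* [5] used the triangle inequality to prove an estimation lower bound, and their argument is confined to $\alpha=\infty$. Birrell *et al.* [6] studied divergences that interpolate between $f$-divergences and IPMs. Kunkel and Trabs [7] bounded the vanilla GAN objective with Lipschitz logits on a cube between multiples of $W_1^2$ and $W_1$, where $W_1$ is the Wasserstein distance. Such comparisons do not give a triangle inequality.

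The closest results come from unbalanced optimal transport. By duality, the objective for $\alpha=1/2$ and $1$-Lipschitz logits is the squared Gaussian Hellinger–Kantorovich distance of Liero, Mielke, and Savaré [8], taken over the square root of the ground metric. That case of Theorem 1 is therefore known. De Ponti [9] (see also [10]) constructed transport metrics from power entropies of order $p>1$. In his parametrization, the Arimoto divergences lie in the complementary range $p=1-\alpha<1$. These proofs use transport plans, which a general discriminator class does not provide. Our argument acts directly on the discriminator.

## III. Splitting a Discriminator

The following condition is modeled on the normal contractions of Beurling and Deny [11].

**Definition 2.** A *contraction* is a nondecreasing $1$-Lipschitz map $h:\mathbb R\to\mathbb R$ with $h(0)=0$. A nonempty family $\mathcal F$ of measurable real functions is *stable* if $f\in\mathcal F$ implies $-f\in\mathcal F$ and $h\circ f\in\mathcal F$ for every contraction $h$. The class $\mathcal D$ is *logit-stable* if $\mathcal D=\sigma(\mathcal F)$ for a stable $\mathcal F$. It is *output-stable* if $\mathcal S$ is stable.

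Balls of Lipschitz, Hölder, first-order Sobolev, and total variation seminorms are stable, with or without an additional bound on $|f|$. For any network $g_\omega$, the family $\{\pm h\circ g_\omega\}$ obtained by appending a free sign and a trainable contraction is also stable.

Fix $\gamma\in(0,1)$ and put $r=1/\gamma-1$. For $\lambda\in(0,1)$, write
$$\mu=1-\lambda,\qquad A=\lambda^r,\qquad B=\mu^r.$$
Hölder's inequality and its equality case give
$$(x^\gamma+y^\gamma)^{1/\gamma}=\inf_{0<\lambda<1}\Big(\frac xA+\frac yB\Big),\qquad x,y\ge0.\tag{3}$$

**Lemma 1 (splitting).** *Suppose that for every $s\in\mathcal S$ and $\lambda\in(0,1)$ there are $u,v\in\mathcal S$ such that, pointwise,*
$$\phi(u)\ge A\phi(s),\qquad \phi(-v)\ge B\phi(-s),\qquad \frac{\phi(-u)}A+\frac{\phi(v)}B\ge0.\tag{4}$$
*Then $d^\gamma$ satisfies the triangle inequality.*

*Proof.* Integrating the three inequalities against $P$, $Q$, and $R$, respectively, gives
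$$\mathbb E_P\phi(s)+\mathbb E_Q\phi(-s)\le\frac{\mathbb E_P\phi(u)+\mathbb E_R\phi(-u)}A+\frac{\mathbb E_R\phi(v)+\mathbb E_Q\phi(-v)}B.$$
Hence $\Delta(P,Q)\le\Delta(P,R)/A+\Delta(R,Q)/B$. Now apply (3). ∎

## IV. Metric Properties of α-GAN

For a stable class, it is enough to solve (4) with $u$ and $v$ obtained from $s$ by contractions in the appropriate scale. This gives our main result.

**Theorem 1 (triangle inequality).** *Let $\alpha\in(0,\infty)$.*

1. *If $\mathcal D$ is logit-stable, then $d^{\min\{\alpha,1/2\}}$ is a pseudometric.*
2. *If $\mathcal D$ is output-stable, then $d^{\min\{\alpha/(1+\alpha),\,1/2\}}$ is a pseudometric.*

Appendix A constructs the contractions, using an estimate from Appendix B.

**Remark 1.** Let $\mathcal X$ be a separable metric space, and let $\mathcal D$ consist of all discriminators whose logit, or whose output, obeys a given positive Lipschitz bound. Then the pseudometric is a metric and induces weak convergence. This follows from a comparison like that in [7].

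Indeed, let $\rho(P,Q)$ be the supremum of $\mathbb E_Pf-\mathbb E_Qf$ over $1$-Lipschitz $f$ with $|f|\le1$. This is the bounded Lipschitz metric, which metrizes weak convergence. From $\phi(s)\le s$ we get $\Delta\le C\rho$. For all sufficiently small $\varepsilon$, the choice $s=\varepsilon f$ is admissible and gives $\Delta\ge\varepsilon\rho-C\varepsilon^2$. Hence $\Delta\ge\rho^2/C'$.

**Remark 2.** Theorem 1 makes the usual minimum-distance argument available for finite $\alpha$. If $\hat Q$ minimizes $d(P_n,\cdot)$ over a generator class $\mathcal Q$, where $P_n$ is the empirical distribution, then with the exponent $\gamma$ of the theorem,
$$d(P,\hat Q)^\gamma\le\inf_{Q\in\mathcal Q}d(P,Q)^\gamma+2\,d(P,P_n)^\gamma .$$

The unconstrained class is output-stable and admits the exponent $\min\{\alpha,1/2\}$. One might therefore suspect that the smaller exponent in part 2 comes from the proof. The next theorem rules this out.

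**Theorem 2 (sharpness).** *Let $\alpha\in(0,\infty)$ and $\gamma>0$.*

1. *Suppose $\mathcal D$ contains the constant $1/2$ and some $D$ with $0<D(y)\le1/2<D(x)<1$ at two points $x,y$. If $\gamma>1/2$, then $d^\gamma$ violates the triangle inequality.*
2. *For the class of all $1$-Lipschitz logits on $\mathbb R$, $d^\gamma$ is a metric if and only if $\gamma\le\min\{\alpha,1/2\}$.*
3. *For the class of all $1$-Lipschitz centered outputs on $\mathbb R$, $d^\gamma$ is a metric if and only if $\gamma\le\min\{\alpha/(1+\alpha),1/2\}$.*

The counterexamples are in Appendix C. By rescaling, they apply to any Lipschitz constant. For Hellinger GAN ($\alpha=1/2$), the best exponent is $1/2$ with Lipschitz logits and $1/3$ with Lipschitz outputs. Part 1 also shows that the triangle inequality for $d$ itself, used in [5], does not extend to finite $\alpha$.

## V. Necessity of Contractions

An IPM over a symmetric class always satisfies the triangle inequality. For finite $\alpha$, even symmetry and convexity together are insufficient.

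**Theorem 3 (linear classes).** *Let $\alpha\in(0,\infty)$, let $\mathcal X$ be finite, and let $\mathcal D=\sigma(\mathcal V)$, where $\mathcal V\subseteq\mathbb R^{\mathcal X}$ is a linear space containing the constants. The following are equivalent:*

1. *$d^\gamma$ satisfies the triangle inequality for some $\gamma>0$;*
2. *$\mathcal V$ is stable;*
3. *$\mathcal V$ consists of all functions that are constant on the cells of some partition of $\mathcal X$.*

The proof is in Appendix D. For example, with affine logits on $\mathbb R^n$, every power of $d$ violates the triangle inequality on distributions supported by three collinear points.

For Hellinger GAN, the system (4) has exactly one solution. This leads to a characterization for general balls.

**Theorem 4 (seminorm balls).** *Let $\alpha=1/2$ and let $\mathcal X$ be finite. Let $N$ be a seminorm on $\mathbb R^{\mathcal X}$ that vanishes exactly on the constants. Put $\mathcal F=\{g:N(g)\le t\}$ with $t>0$, and $\mathcal D=\sigma(\mathcal F)$. Then $\sqrt d$ satisfies the triangle inequality if and only if $\mathcal F$ is closed under $g\mapsto\log(1+e^g)$.*

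*If $N^2$ is a quadratic form, this holds for every radius $t$ if and only if $N^2$ is a Dirichlet form, that is,*
$$N(g)^2=\sum_{\{x,y\}}c_{xy}\,(g(x)-g(y))^2\quad\text{with all }c_{xy}\ge0.$$

The proof is in Appendix E.

## VI. Conclusion

The metric property of the Arimoto divergence persists under stable constraints on the discriminator. Constraining the logit preserves the classical exponent, while constraining the output can lower it exactly when $\alpha<1$. A fixed finite network is generally not stable, and Theorem 3 shows that the conclusion can then fail. We do not have an analogue of Theorem 4 for $\alpha\ne1/2$.

## Appendix A: Proof of Theorem 1

Since $0\in\mathcal S=-\mathcal S$ and $\phi(s)+\phi(-s)\le0$, the objective is nonnegative, symmetric, and zero on the diagonal. It remains to apply Lemma 1, with $r=\max\{1,a-1\}$ in part 1 and $r=\max\{1,a\}$ in part 2.

We treat $s$ as a scalar and seek maps $u_\lambda(s),v_\lambda(s)$ that satisfy (4) and are contractions in the relevant scale. It suffices to construct them for $s\ge0$. The extension
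$$u_\lambda(-s)=-v_\mu(s),\qquad v_\lambda(-s)=-u_\mu(s)$$
preserves both (4) and the contraction property. A map $h$ of centered outputs induces a map of logits with derivative
$$\Lambda_h(s)=h'(s)\,\frac{1-s^2}{1-h(s)^2}.$$

**Step 1: the admissible range for $v$.** Define $u$ on $[0,1]$ and $\overline v$ on $[0,1)$ by
$$\phi(u)=A\phi(s),\qquad\phi(-\overline v)=B\phi(-s).$$
Then $0\le\overline v\le s$, and concavity gives $0\le u\le As$. Since $u'=A\big(\frac{1+u}{1+s}\big)^a$, we have $0<\Lambda_u\le u'\le1$ on $[0,1)$. So $u$ is a contraction in both scales.

Apply the theorem of [3] to two-point distributions $(\varepsilon p,1-\varepsilon p)$ and let $\varepsilon\to0$. The second atom contributes $O(\varepsilon^2)$, so $H^{\min\{\alpha,1/2\}}$ satisfies the triangle inequality on $(0,\infty)$. The same holds for smaller powers. By (3),
$$H(p,q)\le H(p,1)/A+H(1,q)/B.$$
For $s<1$, choose $p=\phi'(-u)/\phi'(u)$ and $q=\phi'(\overline v)/\phi'(-\overline v)$. The suprema defining $H(p,1)$ and $H(1,q)$ are then attained at $u$ and $\overline v$. Therefore
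$$p\phi(s)+q\phi(-s)\le H(p,q)\le p\phi(s)+q\phi(-s)+\frac{\phi(-u)}A+\frac{\phi(\overline v)}B.$$
It follows that the equation
$$\phi(\underline v)=-\frac BA\,\phi(-u)$$
has a solution with $0\le\underline v\le\overline v\le s$. Every $v$ between $\underline v$ and $\overline v$ satisfies (4). Because $u(1)<1$, the function $\underline v$ extends smoothly to $[0,1]$. Differentiation gives
$$\overline v'=B\Big(\frac{1-\overline v}{1-s}\Big)^a,\qquad \underline v'=BK^a,\qquad K=\frac{(1+u)(1+\underline v)}{(1-u)(1+s)}.\tag{5}$$
We must find a contraction between $\underline v$ and $\overline v$.

**Step 2: logits, $\alpha\ge1/2$.** Take $v=\overline v$. Regard $(1+s)(1-s)^\beta$ as a function $G$ of $z=-\phi(-s)$. Then $G(0)=1$ and $dG/dz=a-(2-a)s$. As $a\le2$, the function $G$ is concave, so $G(Bz)\ge BG(z)$. By (5),
$$0<\Lambda_v=BG(z)/G(Bz)\le1.$$

**Step 3: logits, $\alpha<1/2$.** Here $r=a-1>1$. Take $v=\underline v$. Write $\omega(s)=(1+s)/(1-s)$ and $y=\omega(s)$.

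The number $1+u$ is the power mean of order $\beta<-1$ of $1+s$ and $1$, with weight $A\le\lambda$ on the larger entry. It is thus at most the harmonic mean with weights $\lambda,\mu$. Equivalently,
$$\omega(u)\le\frac y{\lambda+\mu y}.$$
Since $v\le s$, we obtain $\mu K\le\mu\,\omega(u)\le1$. Hence
$$\Lambda_v=(\mu K)^rK\frac{1-s^2}{1-v^2}\le\mu K^2\frac{1-s^2}{1-v^2}=\frac{\mu\,\omega(u)^2\omega(v)}y\le\frac{\mu y\,\omega(v)}{(\lambda+\mu y)^2}.\tag{6}$$
Because $\Lambda_v=d\log\omega(v)/d\log y$, this says that
$$-\frac{d}{dy}\frac1{\omega(v)}\le\frac\mu{(\lambda+\mu y)^2}.$$
Integrating from $y=1$ gives $\omega(v)\le\lambda+\mu y$. Substituting in (6) yields $0<\Lambda_v\le1$. This proves part 1.

**Step 4: outputs.** We have $1-\overline v(s)=M(1-s)$, where
$$M(x)=(1-B+Bx^\beta)^{1/\beta}$$
is strictly concave. The derivative $\overline v'$ increases from $B<1$ to a limit greater than $1$. This limit is $\infty$ if $\beta\ge0$, and $B^{1/\beta}$ if $\beta<0$. Let $s_0\in(0,1)$ satisfy $\overline v'(s_0)=1$, and set
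$$c=s_0-\overline v(s_0)=\max_{0<x\le1}\big(M(x)-x\big)\in(0,1).\tag{7}$$
Define $v=\overline v$ on $[0,s_0]$ and $v(s)=s-c$ on $[s_0,1]$. This is a contraction lying below $\overline v$. We need to show that $s-\underline v(s)\ge c$ on $[s_0,1]$. At $s_0$ this holds by Step 1.

At any point where $\underline v'=1$,
$$(\log K)'=\frac{2u'}{1-u^2}+\frac1{1+\underline v}-\frac1{1+s}>0,$$
so $\underline v''>0$ there. Thus $\underline v'-1$ has at most one zero, and it is negative before that zero and positive after it. Appendix B proves the following.

**Lemma 2.** *For $r=\max\{1,a\}$, either $\underline v'(1)\le1$ or $\underline v(1)\le1-c$.*

In the first case, $s-\underline v(s)$ is nondecreasing, so it is at least $c$ on $[s_0,1]$. In the second case, it is at least $c$ at both endpoints and has no interior minimum. Either way, $\underline v\le v\le\overline v$ on $[0,1)$. Thus (4) holds there, and at $s=1$ by passing to the limit. ∎

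## Appendix B: Proof of Lemma 2

In this appendix, $u$ and $K$ denote their values at $s=1$. Put $w=\underline v(1)\le1$ and $L=\log2$. Then
$$1+u=(1-A+A2^\beta)^{1/\beta},\qquad\phi(w)=-\frac BA\phi(-u),\qquad K=\frac{(1+u)(1+w)}{2(1-u)}.$$
By (5), the first alternative of the lemma is
$$\mu^{\max\{\alpha,1\}}K\le1.\tag{8}$$
We repeatedly use that a power mean increases with its order. When $\alpha<1$ we write $b=-\beta$, so that $r=1+b$.

**Case 1: $\alpha\ge2$ or $\alpha\le1/2$.** We have $K\le(1+A)/(1-A)$. If $\alpha\ge2$, then $A=\lambda$ and the left side of (8) is at most $1-\lambda^2$. If $\alpha\le1/2$, then $A\le\lambda^2$ and it is at most $(1+\lambda^2)/(1+\lambda)$. So (8) holds.

**Case 2: $1/2<\alpha<2$ and $\mu\le1/4$.** We again prove (8). For $0<\nu\le1/4$, define
$$\delta(\nu)=2-2^{1-\nu},\qquad W(\nu)=\frac\nu{1-\nu}\log\frac1{\delta(\nu)},\qquad J(\nu)=\frac{\nu\,e^{W(\nu)}}{2(2^\nu-1)}.$$
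Concavity and $\delta(1/4)=0.3182\ldots$ give $\delta(\nu)\ge5\nu/4$. Using $\nu\log(C/\nu)\le C/e$ and $2^\nu-1\ge\nu L2^{\nu/2}$, we get
$$W(\nu)\le\frac43\nu\log\frac4{5\nu}\le\frac{16}{15e}<L,$$
$$\log J(\nu)\le\frac43\nu\log\frac{4\cdot2^{-3/8}}{5\nu}-\log(2L)\le\frac{16\cdot2^{-3/8}}{15e}-\log(2L)<0.303-0.326.$$
In particular, $J(\nu)<1$.

*Suppose $\alpha\ge1$.* Write $1+u=2^{1-\nu}$, so that $1-u=\delta(\nu)$. Since $1+u\ge2^\lambda$, we have $0<\nu\le\mu$. The integral in (1) gives
$$\mu=\frac{\phi(1)-\phi(u)}{\phi(1)}\le2^\beta\nu,\qquad\frac\mu\lambda=\frac{\phi(1)-\phi(u)}{\phi(u)}\le\frac{2^\beta\nu}{1-\nu}.$$
It also gives $\phi(s)\ge\log(1+s)$ for all $s>-1$. Using $2^\beta-1\le\beta$, we find
$$\log(1+w)\le\phi(w)\le2^\beta W(\nu)\le W(\nu)+\beta L.$$
Thus $\mu K\le4^\beta J(\nu)$. As $\alpha-1\ge\beta$, we conclude that $\mu^\alpha K\le(4\mu)^\beta J(\nu)<1$.

*Suppose $\alpha<1$.* Now $0<b<1$ and $1+u\le2^\lambda$, so $1-u\ge\delta(\mu)$. Put $l=\log(1/\delta(\mu))$. Then $l>1.14$ and $e^l-1\le4\lambda/(5\mu)$. By Jensen's inequality,
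$$\phi(w)\le\Big(\frac\mu\lambda\Big)^{1+b}\int_0^le^{bt}\,dt\le\Big(\frac\mu\lambda\Big)^{1+b}l\,\Big(\frac{e^l-1}l\Big)^b\le W(\mu)\Big(\frac4{5l}\Big)^b\le2^{-b/2}W(\mu).$$
Jensen's inequality in (1) also gives
$$\phi(w)\ge(1+w)^{-b/2}\log(1+w)\ge2^{-b/2}\log(1+w).$$
Hence $1+w\le e^{W(\mu)}$, and $\mu K\le J(\mu)<1$.

**Case 3: $1/2<\alpha<2$ and $\mu\ge1/4$.** We prove $w\le1-c$. Let $\chi=1/\phi$ and $m(s)=\chi(s)+\chi(-s)$. The defining equations give $B\chi(w)=\chi(1)-Am(u)$. So the claim is equivalent to
$$\frac B{1-B}\big[\chi(1-c)-\chi(1)\big]+\frac A{1-B}\,m(u)\le\chi(1).\tag{9}$$

*Comparison with log-loss.* With $t=\log(1+s)$,
$$\chi(s)=\frac1t-\frac\beta2+\eta(t),\qquad\eta(t)=\frac\beta2\coth\frac{\beta t}2-\frac1t.$$
The function $\eta$ is odd, and it is nondecreasing because $|\sinh x|\ge|x|$. Since $\log(1+u)\le-\log(1-u)$, it follows that
$$\chi(1)\ge\frac1L-\frac\beta2,\qquad m(u)\le m_0(u)-\beta,\tag{10}$$
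where $m_0(s)=1/\log(1+s)+1/\log(1-s)$.

Put $\kappa=1/(2L^2)$, so that $\kappa/e<0.3829$. On $(0,1]$,
$$-\frac d{ds}\frac1{\log(1+s)}=\frac1{s^2}\Big(\frac{\sinh(t/2)}{t/2}\Big)^2\le\frac\kappa{s^2}.$$
Integrating and using the monotonicity of $\eta$ gives
$$\chi(1-c)-\chi(1)\le\frac{\kappa c}{1-c}.\tag{11}$$

*A bound on $m_0(u)$.* We have
$$m_0(s)=\int_0^1\frac{(1+s)^\tau-(1-s)^\tau}s\,d\tau.$$
This is increasing in $s$, since $\binom\tau n\ge0$ for odd $n$ and $0\le\tau\le1$. From $A\le3/4$ and $\beta\le1/2$ we get $1+u\le\big(1+\tfrac34(\sqrt2-1)\big)^2<1.72$. Therefore
$$m_0(u)\le m_0(0.72)=1.0583\ldots<m_*:=\frac1L-\frac\kappa e=1.0598\ldots\tag{12}$$

*A bound on $c$.* First let $1<\alpha<2$ and take any $B\in(0,1)$. The maximum in (7) occurs where $x=B^\alpha M(x)$. This gives $c^{\alpha-1}=(1-B)^\alpha/(1-B^\alpha)$. By the reverse Minkowski inequality,
$$\frac{1-B}c=\Big(\alpha\int_0^1\big(B+(1-B)\tau\big)^{\alpha-1}d\tau\Big)^{\frac1{\alpha-1}}\ge\alpha^{\frac1{\alpha-1}}B+1-B.$$
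As $\alpha^{1/(\alpha-1)}\ge e^{1-\beta}$, we obtain
$$\frac B{1-B}\cdot\frac c{1-c}\le e^{\max\{\beta,0\}-1}.\tag{13}$$
For fixed $B$, the quantity $c$ is nondecreasing in $\beta$ by (7). Letting $\beta\downarrow0$ shows that (13) holds for $\beta\le0$ too.

*Conclusion for $\alpha\ge1$.* Here $A=1-B$ and $0\le\beta<1/2$, so $e^\beta-1\le1.3\beta$. By (10)–(13), the left side of (9) is at most
$$\kappa e^{\beta-1}+m_*-\beta=\frac1L+\frac\kappa e(e^\beta-1)-\beta\le\frac1L-\frac\beta2\le\chi(1).$$

*Conclusion for $\alpha<1$.* The bounds $\lambda^b\le1-b\mu$ and $\mu^b\le1-b\lambda$ give
$$\frac A{1-B}\le\frac{1-b\mu}{1+b\mu}\le\frac1{1+2b\mu}\le\frac1{1+b/2}.$$
By (10)–(13) and $m_*\ge1$, the left side of (9) is at most
$$\frac\kappa e+\frac{m_*+b}{1+b/2}\le\frac\kappa e+m_*+\frac b2=\frac1L-\frac\beta2\le\chi(1).\qquad∎$$

## Appendix C: Proof of Theorem 2

**Part 1.** Let $P_t=(1-t)\delta_x+t\delta_y$. The given discriminator shows that $d(P_\varepsilon,P_{1-\varepsilon})>0$ for some small $\varepsilon>0$. For $t,t'\in[\varepsilon,1-\varepsilon]$, a Taylor expansion of (2) gives
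$$0\le d(P_t,P_{t'})\le D_{f_\alpha}(P_t\|P_{t'})\le C(t-t')^2.$$
Dividing the interval into $n$ equal steps, the triangle inequality would give $d(P_\varepsilon,P_{1-\varepsilon})^\gamma\le C^\gamma n^{1-2\gamma}\to0$. This is a contradiction.

In parts 2 and 3, sufficiency follows from Theorem 1 and Remark 1. By part 1, it remains to prove $\gamma\le\alpha$ and $\gamma\le\alpha/(1+\alpha)$, respectively, when $\alpha<1$.

Put $b=-\beta>0$. By (2),
$$H(1,\varepsilon)=\phi(1)-C_0\varepsilon^\alpha+o(\varepsilon^\alpha),\qquad C_0=\frac{2^\beta}{\alpha b}>0.$$
Take $P=\delta_0$ and $R=\varepsilon\delta_0+(1-\varepsilon)\delta_T$. For any class, and uniformly in $T>0$,
$$\Delta(P,R)\le H(1,\varepsilon)+(1-\varepsilon)\phi(1)=2\phi(1)-C_0\varepsilon^\alpha+o(\varepsilon^\alpha).\tag{14}$$

**Part 2.** Let $Q=\delta_T$. Then $\Delta(R,Q)\le\varepsilon\phi(1)+H(1-\varepsilon,1)=O(\varepsilon)$, uniformly in $T$. The logit $T/2-x$ shows that $\Delta(P,Q)\to2\phi(1)$ as $T\to\infty$. By (14), the triangle inequality forces $\varepsilon^\alpha=O(\varepsilon^\gamma)$. Hence $\gamma\le\alpha$.

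**Part 3.** Let $T=2$ and $Q=\varepsilon\delta_h+(1-\varepsilon)\delta_2$. Here $h=k\varepsilon^\alpha$, and the constant $k$ is chosen so that $k^{-b}/b=C_0/2$. Use the centered output equal to $1-x$ on $[0,2]$. Since $\alpha b=1-\alpha$,
$$\Delta(P,Q)\ge(2-\varepsilon)\phi(1)+\varepsilon\phi(h-1)=2\phi(1)-\tfrac12C_0\varepsilon^\alpha+O(\varepsilon).$$
On the other hand, $\phi(s)\le s$ and the Lipschitz bound give $\Delta(R,Q)\le\varepsilon h=k\varepsilon^{1+\alpha}$. By (14), the triangle inequality forces $\varepsilon^\alpha=O(\varepsilon^{\gamma(1+\alpha)})$. Hence $\gamma\le\alpha/(1+\alpha)$. ∎

## Appendix D: Proof of Theorem 3

Statement 3 clearly implies 2, and 2 implies 1 by Theorem 1. Assume statement 1.

Let $\Phi(t)=\phi(\tanh(t/2))=t/2-at^2/8+O(t^3)$, and fix $\tau>0$ such that $\Phi''\le-a/8$ on $[-\tau,\tau]$. Let $P$ be uniform. Put $R=P+\zeta$, where $\zeta$ is a small signed measure annihilating $\mathcal V$. Put $Q=P+\varepsilon\xi$, where $\xi$ has total mass zero. We maximize
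$$F(g)=\sum_x\big[R(x)\Phi(g(x))+Q(x)\Phi(-g(x))\big]$$
over $g\in\mathcal V$.

Each summand is at most $H(R(x),Q(x))$, which tends to $0$ as $\zeta,\varepsilon\to0$. As a function of $s=\tanh(g(x)/2)$, the summand is concave and vanishes at $0$. For small $\zeta,\varepsilon$, it lies below a fixed negative constant at $s=\pm\tanh(\tau/2)$, and hence also beyond these points. Therefore, for small $\zeta,\varepsilon$, we have $F(g)<0$ whenever $\|g\|_\infty\ge\tau$.

On $\|g\|_\infty\le\tau$, the function $F$ is strongly concave. Its derivative at $0$ along $\mathcal V$ is $-\varepsilon\xi/2$. The maximizer is thus $O(\varepsilon)$, and
$$\Delta(R,Q)=\varepsilon^2\max_{g\in\mathcal V}\Big\{-\frac12\xi(g)-\frac a8\big(\mathbb E_Rg^2+\mathbb E_Pg^2\big)\Big\}+O(\varepsilon^3).\tag{15}$$
In particular, $\Delta(R,P)=0$. The triangle inequality then gives $\Delta(R,Q)=\Delta(P,Q)$, so the maximum in (15) is unchanged when $R$ is replaced by $P$.

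That maximum may be taken over $\mathcal V_0=\{g\in\mathcal V:\mathbb E_Pg=0\}$, since $\mathcal V_0$ is orthogonal to the constants under both $P$ and $R$. Every linear functional on $\mathcal V_0$ comes from some $\xi$. A positive definite quadratic form is determined by its convex conjugate, so $\mathbb E_Rg^2=\mathbb E_Pg^2$ on $\mathcal V_0$, and hence on $\mathcal V$.

Thus every $\zeta$ annihilating $\mathcal V$ annihilates $g^2$, which means $g^2\in\mathcal V$ for all $g\in\mathcal V$. By polarization, $\mathcal V$ is an algebra containing the constants. On a finite set, polynomial interpolation shows that such an algebra contains the indicators of its joint level sets. This is statement 3. ∎

## Appendix E: Proof of Theorem 4

For $\alpha=1/2$ we have $\Phi(z)=\phi(\tanh(z/2))=(1-e^{-z})/2$. Given a logit $g$, set
$$u^*=-\log(\mu+\lambda e^{-g}),\qquad v^*=\log(\lambda+\mu e^g).$$
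Direct substitution shows that the three functions
$$e_1=\frac{\Phi(u)}\lambda-\Phi(g),\qquad e_2=\frac{\Phi(-v)}\mu-\Phi(-g),\qquad e_3=\frac{\Phi(-u)}\lambda+\frac{\Phi(v)}\mu$$
vanish at $(u,v)=(u^*,v^*)$. The ball $\mathcal F$ is invariant under negation and addition of constants. If it is also closed under $g\mapsto\log(1+e^g)$, then $u^*,v^*\in\mathcal F$, and Lemma 1 applies with $r=1$.

Conversely, suppose $\sqrt d$ satisfies the triangle inequality. Fix $x_0\in\mathcal X$ and $g\in\mathcal F$ with $g(x_0)=0$. By (3), for all $P,Q,R$,
$$\sup_{u,v\in\mathcal F}\big(\mathbb E_Pe_1+\mathbb E_Qe_2+\mathbb E_Re_3\big)\ge\frac{\Delta(P,R)}\lambda+\frac{\Delta(R,Q)}\mu-\Delta(P,Q)\ge0.$$
The expression in parentheses is continuous, concave in $(u,v)$, and affine in $(P,Q,R)$, which ranges over a compact convex set. The minimax theorem [12] lets us exchange the supremum with the minimum over $(P,Q,R)$. Hence
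$$\sup_{u,v\in\mathcal F}\big(\min e_1+\min e_2+\min e_3\big)\ge0.$$
Evaluating at $x_0$ bounds the sum of minima above by
$$\frac{1-\cosh u(x_0)}\lambda+\frac{1-\cosh v(x_0)}\mu.$$
Since $\mathcal F$ is compact modulo constants, the supremum is attained, and $u(x_0)=v(x_0)=0$ at a maximizer. Each $e_i$ then vanishes at $x_0$, so all three minima equal zero.

Now $e_1\ge0$ gives $u\ge u^*$, and $e_2\ge0$ gives $v\le v^*$. As $\Phi$ is strictly increasing, $e_3\ge0$ forces equality in both. Thus $v^*\in\mathcal F$, and so $\log(1+e^{g+k})\in\mathcal F$ for $k=\log(\mu/\lambda)$. Since $k$ ranges over $\mathbb R$, the ball has the stated closure property.

Finally, a quadratic form $N^2$ vanishing on the constants has the displayed representation with real coefficients $c_{xy}$. If they are nonnegative, every ball is stable. Conversely, closure at every radius gives $N(\log(1+e^{kg}))\le kN(g)$ for all $k>0$. Dividing by $k$ and letting $k\to\infty$ gives $N(\max\{g,0\})\le N(g)$. As in [11], we take $g=\mathbf 1_x-\varepsilon\mathbf 1_y$. This yields $0\le2\varepsilon c_{xy}+O(\varepsilon^2)$, so $c_{xy}\ge0$. ∎

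## References

[1] I. Goodfellow *et al.*, "Generative adversarial nets," in *Advances in Neural Information Processing Systems*, 2014.

[2] G. R. Kurri, T. Sypherd, and L. Sankar, "Realizing GANs via a tunable loss function," in *IEEE Information Theory Workshop*, 2021, arXiv:2106.05232.

[3] F. Österreicher and I. Vajda, "A new class of metric divergences on probability spaces and its applicability in statistics," *Ann. Inst. Statist. Math.*, vol. 55, pp. 639–653, 2003.

[4] D. M. Endres and J. E. Schindelin, "A new metric for probability distributions," *IEEE Trans. Inf. Theory*, vol. 49, pp. 1858–1860, 2003.

[5] M. Welfert, K. Otstot, G. R. Kurri, and L. Sankar, "$(\alpha_D,\alpha_G)$-GANs: Addressing GAN training instabilities via dual objectives," arXiv:2302.14320, 2023.

[6] J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis, and L. Rey-Bellet, "$(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics," arXiv:2011.05953, 2020.

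[7] L. Kunkel and M. Trabs, "A Wasserstein perspective of vanilla GANs," arXiv:2403.15312, 2024.

[8] M. Liero, A. Mielke, and G. Savaré, "Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures," *Invent. Math.*, vol. 211, pp. 969–1117, 2018.

[9] N. De Ponti, "Metric properties of homogeneous and spatially inhomogeneous $F$-divergences," arXiv:1902.06305, 2019.

[10] N. De Ponti and A. Mondino, "Entropy-transport distances between unbalanced metric measure spaces," arXiv:2009.10636, 2020.

[11] A. Beurling and J. Deny, "Espaces de Dirichlet. I. Le cas élémentaire," *Acta Math.*, vol. 99, pp. 203–224, 1958.

[12] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
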